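# False detection of different successive groups by fused least squares: the exponent 5/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model with ordered groups of explanatory variables is studied when the number of groups may be proportional to the sample size $n$. The design is bounded and well conditioned, the group size and the number of true changes are bounded, and the errors are i.i.d. with mean zero and positive finite variance. We find the worst-case number of false changes reported by the optimally tuned fused group least squares estimator, up to a factor $n^{o(1)}$. In an example with one true change and heavy-tailed errors, every tuning parameter that detects this change also gives at least $n^{5/9-o(1)}$ false ones, with probability tending to one. Conversely, one tuning gives at most $n^{5/9+o(1)}$ changes for all such designs and error laws, discrete laws included. For tail index $r\ge2$, the exponent is $\max\{1/2,\,2/9+2/(3r)\}$.

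## 1 Introduction

The aim of this paper is to find how many successive groups of coefficients a fused penalty can wrongly declare different. Ciuperca, Maciak and Wahl (2019) raise this question for a bounded, well-conditioned design whose number of groups is of order $n$. For the least squares (LS) loss, they ask only that the errors be i.i.d. and centred with finite variance. Their Theorem 3.12 states a bound on the number of false changes which is $o(n^{1/2})$ for the sequences in their Remark 3.6.

We first recall what is known about the fused penalty of Tibshirani et al. (2005). For the identity design, its failure to recover the exact pattern is studied by Qian and Jia (2012) and by Rojas and Wahlberg (2014). Fan and Guan (2018) show that its risk can be polynomially suboptimal. Lin et al. (2016) remove spurious changes by filtering, and Wang et al. (2022) extend this to regression under a restricted isometry condition. These results do not give the worst-case number of false changes.

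For Gaussian errors, the expected number of fused pieces equals the degrees of freedom (Tibshirani and Taylor, 2012). Stein's formula is used in a similar way by Meyer and Woodroofe (2000) for isotonic regression and by Bellec and Zhang (2021) for the Lasso, but it needs a smooth error density. Moment thresholds for the *risk* of least squares are obtained by Han and Wellner (2019). We know of no earlier sharp result on the *number* of fused pieces for general designs under a moment condition alone.

In the present paper we show that the bound of Ciuperca et al. (2019) does not hold as stated, and that no other tuning restores the order $n^{1/2}$. Under their assumptions, with positive error variance, the best possible exponent is $5/9$. It drops to $1/2$ exactly when the errors have all moments of order less than $12/5$. In the lower bound, a single large error creates a sawtooth signal in coefficients that do not enter the corresponding observation. The upper bound uses an anti-concentration argument and needs no density.

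Section 2 gives the model and the assumptions, and Section 3 states the results. The example is constructed in Section 4. The proofs are in Section 5.

## 2 Model

We start with notation. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one. The Euclidean norm is $\|\cdot\|$, and intervals of indices are sets of integers. The letters $C,c$ denote positive constants that do not depend on $n$ or on the tuning parameter. We write $a\succeq b$ if $a\ge(\log n)^{-C}b$ for large $n$, with an absolute exponent $C$.

Fix a group size $p\ge1$ and an exponent $q\ge1$, with conjugate exponent $q'$. The model is
$$Y=\mathbb X\beta^0+\varepsilon,\qquad \beta^0=(\beta^0_1,\dots,\beta^0_g),\quad \beta^0_j\in\mathbb R^p,$$
where $\mathbb X$ is a deterministic $n\times gp$ matrix and $gp\le n$. Put
$$(D\beta)_j=\beta_{j+1}-\beta_j,\qquad \mathrm{TV}(\beta)=\sum_{j=1}^{g-1}\|(D\beta)_j\|_q .$$
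The set of true changes is $\mathcal B^0=\{j:(D\beta^0)_j\ne0\}$.

**Assumptions.** We keep the labels of Ciuperca et al. (2019), whose (A3) concerns the quantile loss.

- **(A1)** All entries of $\mathbb X$ are bounded in absolute value by a constant $C_0$.
- **(A2)** The eigenvalues of $n^{-1}\mathbb X^\top\mathbb X$ lie in $[m_0,M_0]$, for constants $0<m_0\le M_0$.
- **(A4)** The errors are i.i.d. with a fixed law, mean zero and variance $\sigma^2\in(0,\infty)$.

The size of the largest errors is measured by
$$x_n=\max\{x\ge0:\ \mathbb P(|\varepsilon_1|\ge x)\ge n^{-1}\log^3n\}.$$
Under (A4), we have $c\le x_n\le\sqrt n$ for large $n$.

## 3 Estimation method and false detections

For $\lambda>0$, the fused group LS estimator and its set of changes are
$$\widehat\beta=\mathop{\rm arg\,min}_\beta\big\{\|Y-\mathbb X\beta\|^2+n\lambda\,\mathrm{TV}(\beta)\big\},\qquad \widehat{\mathcal B}_\lambda=\{j:(D\widehat\beta)_j\neq0\}.$$
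Both bounds are expressed through
$$\Psi_n(\lambda,x)=\min\big\{n,\ \lambda^{-2}+x^2n^{-2/3}\lambda^{-4/3}+(n\lambda)^{2/3}\big\}.$$
The three terms come from the bulk of the errors, from the largest errors, and from the shrinkage of the true changes.

### 3.1 Lower bound

**Theorem 3.1.** *Suppose that $g/n$ converges to a point of $(0,1/p)$. There are designs satisfying (A1) and (A2), with $m_0=1/3$ and $M_0=3$, and vectors $\beta^0$ with one change, of size one, that have the following property. For every error law satisfying (A4), with high probability:*

*(i) $\mathcal B^0\subseteq\widehat{\mathcal B}_\lambda$ for all $0<\lambda\le1/4$;*

*(ii) simultaneously for all $\lambda>0$ such that $\mathcal B^0\subseteq\widehat{\mathcal B}_\lambda$,*
$$|\widehat{\mathcal B}_\lambda\setminus\mathcal B^0|\succeq\Psi_n(\lambda,x_n).$$

The design depends neither on $\lambda$ nor on the error law. Since the bound is simultaneous in $\lambda$, it also covers data-driven tuning.

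### 3.2 Upper bound

The first lemma bounds the effect of the errors in terms of total variation.

**Lemma 3.2.** *Assume (A1) and (A2), and put $A=\mathbb X/\sqrt n$. Let $\xi_1,\dots,\xi_n$ be i.i.d. and centred, with a fixed law having a finite moment of order $r\in[2,3]$. Let $\mu=\mu_n\in(0,\sqrt n]$ be deterministic. With high probability, for all $\delta\in\mathbb R^{gp}$,*
$$|\langle\xi,A\delta\rangle|\le\Delta\|\delta\|+\mu\,\mathrm{TV}(\delta),\qquad \Delta^2=(\log n)^4\Big(\frac n{\mu^2}+\frac{n^{3/r-1/2}}{\mu}\Big).$$

To pass from an estimation error to a count, we use a Bernoulli decomposition, a device found for instance in Aizenman et al. (2009). Take independent copies $\varepsilon',\varepsilon''$ of $\varepsilon_1$, and $T_0$ such that $\mathbb P(0<|\varepsilon'-\varepsilon''|\le T_0)>0$. Put $(\xi_1,\tau_1)=\frac12(\varepsilon'+\varepsilon'',|\varepsilon'-\varepsilon''|)$ if $|\varepsilon'-\varepsilon''|\le T_0$, and $(\xi_1,\tau_1)=(\varepsilon',0)$ otherwise. By exchangeability, the errors can be realized as
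$$\varepsilon_i=\xi_i+\tau_i\eta_i,$$
where the pairs $(\xi_i,\tau_i)$ are i.i.d. and the $\eta_i$ are independent uniform signs, independent of the pairs. The $\tau_i$ are bounded, and $\bar\tau=\mathbb E\tau_1>0$. Let $\beta^*$ be the fused estimator computed from $\mathbb X\beta^0+\xi$ with the same $\lambda$.

**Lemma 3.3.** *Assume (A1), (A2) and (A4). For every deterministic sequence $\lambda_n\in(0,1]$ and every $\kappa>0$, with high probability,*
$$|\widehat{\mathcal B}_{\lambda_n}|\le n^\kappa\big(1+n\|\widehat\beta-\beta^*\|^2\big).$$

**Theorem 3.4.** *Assume (A1), (A2) and (A4), that $|\mathcal B^0|$ is bounded, and that $\mathbb E|\varepsilon_1|^r<\infty$ for some $r\in[2,3]$. For every deterministic sequence $\lambda_n\in(0,1]$ and every $\kappa>0$, with high probability,*
$$|\widehat{\mathcal B}_{\lambda_n}|\le n^\kappa\,\Psi_n(\lambda_n,n^{1/r}).$$

Minimizing over $\lambda$ gives the exponents.

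**Corollary 3.5.** *Assume (A1), (A2) and (A4), and that $|\mathcal B^0|$ is bounded. The bounds below are meant with high probability, for every fixed $\kappa>0$.*

*(i) The choice $\lambda_n=n^{-1/6}$ gives at most $n^{5/9+\kappa}$ changes.*

*(ii) Suppose that $\mathbb P(|\varepsilon_1|>x)=x^{-r+o(1)}$ as $x\to\infty$, with $r\ge2$, and put*
$$\alpha(r)=\max\Big\{\frac12,\ \frac29+\frac2{3r}\Big\}.$$
*Then $\lambda_n=\max\{n^{-1/4},n^{1/r-2/3}\}$ gives at most $n^{\alpha(r)+\kappa}$ changes. In the example of Theorem 3.1, every $\lambda$ that detects the true change gives at least $n^{\alpha(r)-\kappa}$ false ones.*

*(iii) Some deterministic sequence $\lambda_n\to0$ gives at most $n^{1/2+\kappa}$ changes for all such designs and coefficients if and only if $\mathbb E|\varepsilon_1|^r<\infty$ for all $r<12/5$.*

**Examples.** The density proportional to $(1+|x|)^{-3}\log^{-2}(e+|x|)$ satisfies (A4) and has $r=2$. Since $\alpha(2)=5/9$, the exponent in (i) cannot be lowered. For Student errors with $r>2$ degrees of freedom, the exponent is $\alpha(r)$.

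**Remark 3.6.** These are worst-case results for the plain LS estimator. The adaptive and quantile estimators are not treated. The false changes are small: for $\lambda_n=n^{-1/6}$, inequality (12) below gives $\|\widehat\beta-\beta^0\|\to0$ in probability. A further thresholding step therefore removes them when the true jumps are bounded away from zero.

## 4 Construction of the design

The design has *trigger* regions and *ramp* regions. Certain rows take the values $2$ and $-1$, in proportions $1/3$ and $2/3$, on the cells of a trigger region. This pattern has mean zero, but its sign does not. When such a row carries a large error, the subgradient of the penalty follows the sign. The Gram matrix transfers the resulting mean to a sawtooth in a ramp region, which the estimator fits by a long staircase.

We use the theorem of Kashin (1977): for an absolute $c>0$, every $\mathbb R^m$ has a subspace of dimension $\lfloor m/2\rfloor$ on which $\|x\|_1\ge c\sqrt m\|x\|$. By Cauchy–Schwarz, with $c_0=c^2/4$, every $x$ in this subspace satisfies
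$$\#\{J:\ |x_J|\ge c_0\|x\|/\sqrt m\}\ge c_0m.\tag{1}$$

Let $K\ge10^4/c_0$ be a fixed power of $3$, and let $n$ be large. Let $G$ be the largest power of $9$ not exceeding $n/\log^2n$. The *positive scales* are the powers $\ell$ of $9$ with $\log n\le\ell\le G^{1/3}$, and for them we put $H=G/\ell^3$. One more scale, labelled $0$, has $H=1$. At every scale, put
$$L=K\sqrt{G/H},\qquad m=G/L.$$
These are integers, with $\log n\le L\le K\sqrt G$ and $m\ge2G^{1/3}$. The regions below have total length $O(n/\log n)$, and we place them disjointly in $[3,g/2]$.

**Trigger regions.** A positive scale $\ell$ has $\ell$ *blocks*, each made of $s=G/\ell^2$ *cells*. A cell is the middle third of its own interval of length $3\ell$. Label the cells of each block by the points $u$ of a vector space over $\mathbb F_3$ with $s$ elements. For $\omega\ne0$ in this space, put
$$\chi_\omega(u)=2\ \text{ if }\omega\cdot u=0,\qquad\chi_\omega(u)=-1\ \text{ otherwise}.$$
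For each block and each $\omega\neq0$, take $\ell$ copies of the row $n^{-1/2}\sum_u\chi_\omega(u)\mathbf 1_u$, where $\mathbf 1_u\in\mathbb R^g$ is the indicator of the cell. Each positive scale thus has $\ell^2(s-1)\in[G/2,G]$ rows. Let $P$ be the matrix of all these rows.

The vectors $\chi_\omega=\chi_{-\omega}$ have mean zero and squared norm $2s$, and they are orthogonal for distinct pairs $\pm\omega$. Let $\Pi$ be the projection on their span. If $\delta\in\mathbb R^g$ has cell averages $\bar\delta\in\mathbb R^s$ on a block, then $P^\top P\delta$ is constant on each cell of that block, with values
$$\rho\,\Pi\bar\delta,\qquad\rho=4G/n\le1/3.\tag{2}$$

For a block $b$, let $e_b$ be the indicator of the union of its cells, normalized to unit length. Scale $0$ has the single index $b=0$, and $e_0$ is the first coordinate vector. In all cases $Pe_b=0$.

**Ramp regions.** Each scale has an interval of length $G$, cut into $m$ *teeth* of length $L$. For a tooth $J$, let $\phi_J$ be the unit vector supported on $J$ that is affine, increasing and of mean zero there. Its slope is at least $\sqrt{12}\,L^{-3/2}$, and $\|\phi_J\|_\infty\le\sqrt{3/L}$.

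For the indices $b$ of a scale, choose orthonormal vectors $o_b$ in the Kashin subspace of $\mathbb R^m$. Put
$$v_b=\sum_Jo_b(J)\phi_J,\qquad T=I+\sum_be_bv_b^\top,$$
where the last sum runs over all scales. The $e_b$ and $v_b$ together form an orthonormal family. Hence the eigenvalues of $T^\top T$ are $1$ and $(3\pm\sqrt5)/2$. Each column of $T-I$ has norm at most $\sqrt{3/\log n}$, because $\sum_bo_b(J)^2\le1$.

**The matrix.** Let $\mathcal F$ consist of the indicators of all intervals, the vectors $v_b$, and the columns of $T-I$. Multiply the columns of the orthogonal $g\times g$ cosine transform by independent signs, as in Ailon and Chazelle (2009). By Hoeffding's inequality and a union bound, some choice of signs gives an orthogonal matrix $Q$ with
$$|Q_{ij}|\le\sqrt{2/g},\qquad\|Qx\|_\infty\le C\|x\|\sqrt{(\log n)/n}\quad(x\in\mathcal F).\tag{3}$$

Write $\beta^{(k)}\in\mathbb R^g$ for the vector of the $k$th components of the groups. Define
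$$A_1=\begin{pmatrix}QT\\P\end{pmatrix},\qquad n^{-1/2}\mathbb X\beta=\big(A_1\beta^{(1)},\,Q\beta^{(2)},\dots,Q\beta^{(p)},\,0\big).$$
This uses $pg+o(n)<n$ rows, and zero rows complete the matrix. Assumption (A1) follows from (3) and the bound on the columns of $T-I$. Assumption (A2) holds with $[1/3,3]$, because $A_1^\top A_1=T^\top T+P^\top P$.

Finally, take $\beta^0_1=(1,0,\dots,0)^\top$ and $\beta^0_j=0$ for $j\ge2$. Then $\mathcal B^0=\{1\}$.

## 5 Proofs

All proofs use the scaling $A=\mathbb X/\sqrt n$, $\theta=\sqrt n\beta$ and $\Lambda=\sqrt n\lambda/2$. Up to constant factors,
$$\Psi_n(\lambda,x)\asymp\min\{n,\ n\Lambda^{-2}+x^2\Lambda^{-4/3}+n^{1/3}\Lambda^{2/3}\}.$$
The optimality conditions provide $U_1,\dots,U_{g-1}\in\mathbb R^p$ such that
$$A^\top(Y-A\widehat\theta)=D^\top U,\qquad\|U_j\|_{q'}\le\Lambda,\qquad\langle U_j,(D\widehat\theta)_j\rangle=\Lambda\|(D\widehat\theta)_j\|_q.\tag{4}$$
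Here $(D^\top U)_j=U_{j-1}-U_j$, with $U_0=U_g=0$.

**Proof of Theorem 3.1.**

Put $Z=\log^2n$ and $N=|\widehat{\mathcal B}_\lambda|+1$. Let $\varepsilon^{(k)}$ be the errors in the rows of the $k$th copy of $Q$, and let $\varepsilon^P$ be those in the rows of $P$. Put $z^{(k)}=Q^\top\varepsilon^{(k)}$ and $z=z^{(1)}$.

*Step 1: an event that does not depend on $\lambda$.* For each power $h\le n^{3/4}$ of $2$, fix $M=\lfloor g/(8h)\rfloor$ disjoint intervals of length $2h$ in $(g/2,g]$. The Haar vector $\psi$ of such an interval equals $\pm(2h)^{-1/2}$ on its two halves. With high probability, the following hold.

- **(E1)** $|\langle z^{(k)},x\rangle|\le Z\|x\|$ for all $x\in\mathcal F$ and $k\le p$.
- **(E2)** Every positive scale has a row $i$ of $P$ with $|\varepsilon_i|\ge x_n$ and $\|\sum_{i'}\varepsilon_{i'}P_{i'}\|\le Z\sqrt s$. The sum runs over the other rows of the same block.
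- **(E3)** For every $h$, $\sum_\psi\langle\psi,z\rangle^2\ge\sigma^2M/2$.

For (E1), symmetrization, the maximal inequality for sums of signs, and (3) give
$$\mathbb E\max_{0\ne x\in\mathcal F}\frac{|\langle z^{(k)},x\rangle|}{\|x\|}\le C\sqrt{\log n}\,\sqrt{\frac{\log n}n}\ \mathbb E\|\varepsilon\|\le C\log n.$$
Markov's inequality then applies.

For (E2), mark the rows independently with probability exactly $\pi=n^{-1}\log^3n$, by thinning the events $|\varepsilon_i|\ge x_n$. A given scale has no marked row with probability at most $e^{-\pi G/2}\le n^{-1/18}$. The sum over $i'$ is independent of the mark of $i$, and by (2) its second moment is at most $\sigma^2s$. So the probability that some marked row violates the bound is at most $n\pi\sigma^2/Z^2\to0$.

The sum in (E3) is the quadratic form, in the errors, of a projection of rank $M$. Its off-diagonal part is centred, with variance at most $2\sigma^4M$. In its diagonal part, replace $\varepsilon_i^2$ by $\min(\varepsilon_i^2,C)$ with $C$ large. This gives a smaller variable with mean at least $3\sigma^2M/4$ and variance $O(M)$. Thus (E3) fails for a given $h$ with probability $O(1/M)=O(n^{-1/4})$.

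The rest of the proof is deterministic on this event.

*Step 2: the equation for the first component.* Suppose that a vector $\theta\in\mathbb R^g$ satisfies the stationarity equation in (4) for the design $A_1$, with a scalar sequence $|U_j|\le\Lambda$. This is the case for $(\widehat\theta^{(1)},U^{(1)})$. Put $\delta=\theta-\sqrt n\,e_0$. The equation reads
$$T^\top(z-T\delta)+P^\top(\varepsilon^P-P\delta)=D^\top U.$$
Let $t_b=\langle e_b,D^\top U\rangle$ and $\zeta_b=\langle v_b,\delta\rangle$. The inner product with $e_b$ gives $t_b=\langle e_b,z-T\delta\rangle$. Therefore
$$D^\top U=z+f-\delta,\qquad f=\sum_bt_bv_b-\sum_b\zeta_be_b+P^\top(\varepsilon^P-P\delta).\tag{5}$$
We have $\|De_b\|_1\le2\sqrt H$ and $\|Dv_b\|_1\le4\sqrt{3m/L}\le\sqrt H$. The inner product of (5) with $v_b$ therefore gives
$$|\zeta_b|\le Z+3\Lambda\sqrt H.\tag{6}$$

Apply this to $\widehat\theta^{(1)}$. For $\lambda\le1/4$, the first two coordinates of (5) give $|\delta_1|+|\delta_2|\le3Z+6\Lambda<\sqrt n$. This proves (i).

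Next, $f$ vanishes on $(g/2,g]$. If $\widehat\theta$ is constant on the support of a Haar vector $\psi$, then (5) gives $|\langle\psi,z\rangle|\le3\Lambda/\sqrt h$. By (E1) and (E3), at least $\sigma^2M/(8Z^2)$ of these coefficients exceed $\sigma/2$ in absolute value. Taking the least power of $2$ with $h\ge\max(1,36\Lambda^2/\sigma^2)$, we obtain
$$N\succeq\min\{n,n\Lambda^{-2}\}\qquad\text{for }\Lambda\le n^{1/3}.\tag{7}$$

*Step 3: comparison with a scalar estimator.* Let $\widetilde\theta$ be the fused estimator with $p=1$, computed from the rows of $A_1$ with the same $\Lambda$. Let $\widetilde U$ be its dual sequence. Subtracting the optimality conditions gives
$$\begin{aligned}\|A_1(\widetilde\theta-\widehat\theta^{(1)})\|^2&=\langle U^{(1)}-\widetilde U,D\widetilde\theta-D\widehat\theta^{(1)}\rangle\\&\le\Lambda\mathrm{TV}(\widehat\theta)-\langle U^{(1)},D\widehat\theta^{(1)}\rangle=\sum_{k\ge2}\langle z^{(k)}-\widehat\theta^{(k)},\widehat\theta^{(k)}\rangle.\end{aligned}$$
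Since $\widehat\theta$ has $N$ constant pieces, (E1) gives $\langle z^{(k)},\widehat\theta^{(k)}\rangle\le Z\sqrt N\|\widehat\theta^{(k)}\|$. Hence
$$\|\widetilde\theta-\widehat\theta^{(1)}\|^2+\sum_{k\ge2}\|\widehat\theta^{(k)}\|^2\le2pZ^2N.\tag{8}$$

From now on, $\delta$, $f$, $t_b$ and $\zeta_b$ refer to $(\widetilde\theta,\widetilde U)$. We argue as for the taut string (Mammen and van de Geer, 1997). Put $W_j=\Lambda-\widetilde U_j\in[0,2\Lambda]$, and call $j$ a *contact* if $W_j=0$. Upward jumps of $\widetilde\theta$ occur only at contacts. By (5),
$$W_j-W_{j-1}=z_j+f_j-\widetilde\theta_j\qquad(j\ge2).$$

Let $1\le i<a<j<g$, with no contact strictly between $i$ and $j$. Then $\widetilde\theta$ is nonincreasing on $(i,j]$. Put $d_1=a-i$ and $d_2=j-a$. Comparing averages over $(i,a]$ and $(a,j]$, and using (E1), we get
$$\bar f_{(a,j]}-\bar f_{(i,a]}+W_a\Big(\frac1{d_1}+\frac1{d_2}\Big)\le\frac{W_i}{d_1}+\frac{W_j}{d_2}+\frac Z{\sqrt{d_1}}+\frac Z{\sqrt{d_2}}.\tag{9}$$
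The mirror statement holds when the signs of $f,z,\widetilde\theta,\widetilde U$ are all reversed.

*Step 4: a large $t_b$ forces many changes.* Consider, at a given scale, the bound
$$N\succeq\min\{n,\ n(\Lambda/L^2)^{2/3}\}.\tag{10}$$
If $\Lambda<Z\sqrt L$, then $\Lambda\le n^{1/3}$ and $(\Lambda/L^2)^{2/3}\le Z^{8/3}\Lambda^{-2}$, so (10) follows from (7). We now prove (10) when
$$\Lambda\ge Z\sqrt L\quad\text{and}\quad|t_b|\ge\Lambda\sqrt H/2\ \text{ for some index }b\text{ of this scale}.$$

On the ramp region, $f=\sum_bt_bv_b$. By (1), there are at least $c_0m$ teeth on which the slope of $f$ has absolute value at least
$$\frac{c_0\Lambda\sqrt H}{2\sqrt m}\cdot\frac{\sqrt{12}}{L^{3/2}}\ge\frac{c_0K\Lambda}{L^2}\ge\gamma:=\frac{10^4\Lambda}{L^2}.$$
Fix such a tooth. By symmetry, assume that the slope is positive.

Let $i<j$ lie in the tooth, with $d=j-i\ge2$ and no contact strictly between them. Take $a=\lfloor(i+j)/2\rfloor$ in (9). Since $d_1,d_2\ge d/3$,
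$$\gamma d^2\le6(W_i+W_j)+8Z\sqrt d.$$
The right side is at most $32\Lambda$, so $d<L/17$. Thus the first and the last tenth of the tooth both contain contacts. When $i$ and $j$ are consecutive contacts, the same inequality gives
$$j-i\le d_0:=\lceil4(Z/\gamma)^{2/3}\rceil\le L/100.$$

Select contacts successively, at distances between $d_0$ and $2d_0$. This produces at least $L/(8d_0)$ disjoint pairs of adjacent intervals whose endpoints are contacts. On each interval, the mean of $\widetilde\theta$ equals the mean of $f+z$. The two means in a pair therefore differ by at least
$$\gamma d_0-2Z/\sqrt{d_0}\ge6Z/\sqrt{d_0}.$$
If $\widehat\theta$ is constant on the union of a pair, that pair contributes at least $18Z^2$ to $\|\widetilde\theta-\widehat\theta^{(1)}\|^2$.

Over all these teeth there are $N_1\ge c_0G/(8d_0)$ pairs, and $\widehat\theta$ is nonconstant on at most $N$ of them. By (8), $18(N_1-N)\le2pN$. Hence $N\ge cG/d_0$, which gives (10).

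*Step 5: the true change.* Suppose that $1\in\widehat{\mathcal B}_\lambda$. We show that
$$N\succeq\min\{n,n^{1/3}\Lambda^{2/3}\},\tag{11}$$
which is (10) at scale $0$. By Step 4, we may assume that $\Lambda\ge Z\sqrt L$, and then $\Lambda\ge n^{1/4}$.

By (4), $\sum_k|U_1^{(k)}|\ge\Lambda$. For $k\ge2$ we have $|U^{(k)}_1|\le Z+\|\widehat\theta^{(k)}\|$. Also $|U_1^{(1)}-\widetilde U_1|\le3\|\widetilde\theta-\widehat\theta^{(1)}\|$. So (8) yields
$$|t_0|=|\widetilde U_1|\ge\Lambda-CZ\sqrt N.$$
Either $|t_0|\ge\Lambda/2$ and Step 4 applies, or $N\succeq\Lambda^2\ge n^{1/3}\Lambda^{2/3}$. This proves (11).

*Step 6: a large error.* We show that (10) holds at every positive scale with $\ell\ge200\Lambda\sqrt n/x_n$. Again we may assume that $\Lambda\ge Z\sqrt L$, so that $Z\sqrt\ell\le\Lambda/100$.

Take the row $i$ given by (E2), with block $b$ and pattern $\chi_\omega$. On a cell $u=(a,a+\ell]$ of this block, $f$ equals a constant $y_u$. It vanishes on the two neighbouring intervals of length $\ell$. Put $w_u=\widetilde U_a-\widetilde U_{a+\ell}$, so that
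$$|w_u|\le2\Lambda,\qquad t_b=(s\ell)^{-1/2}\sum_uw_u.$$

We first show that $w_u$ follows the sign of $y_u$. Suppose that $y_u\ge4\Lambda/\ell$ and $W_a>0$. Apply (9) with the nearest contact on each side of $a$, or with the point at distance $\ell$ if there is no closer contact. Each of the first two terms on the right is at most $2\Lambda/\ell$. It follows that $W_a\le Z\sqrt\ell$, which also holds if $W_a=0$. The mirror statement treats the other end of the cell, and negative $y_u$ is symmetric. Thus
$$|w_u-2\Lambda\operatorname{sgn}y_u|\le2Z\sqrt\ell\le\Lambda/50\qquad\text{whenever }|y_u|\ge4\Lambda/\ell.$$

We next locate $y$. Averaging (5) over the cells gives $\bar\delta=\bar z+y-w/\ell$. Together with (2), this gives
$$(I+\rho\Pi)y-n^{-1/2}\varepsilon_i\chi_\omega=y'-\zeta_b(s\ell)^{-1/2}\mathbf 1-\rho\Pi(\bar z-w/\ell),$$
where $y'$ is the contribution of the other rows. By (E2) and (E1), both $y'$ and $\bar z$ have norm at most $Z\sqrt{s/\ell}$. By (6), $|\zeta_b|\le4\Lambda\sqrt{s/\ell}$, since $H=s/\ell\ge1$. The right side therefore has norm at most $8\Lambda\sqrt s/\ell$. As $\Pi\chi_\omega=\chi_\omega$, we obtain
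$$\|y-a_*\chi_\omega\|\le\frac{8\Lambda\sqrt s}\ell,\qquad a_*=\frac{\varepsilon_i}{(1+\rho)\sqrt n},\qquad|a_*|\ge\frac{100\Lambda}\ell.$$

So all but at most $s/100$ cells satisfy $|y_u-a_*\chi_\omega(u)|\le80\Lambda/\ell$. On these cells, $|y_u|\ge20\Lambda/\ell$ and $y_u$ has the sign of $a_*\chi_\omega(u)$. Since $\sum_u\operatorname{sgn}\chi_\omega(u)=-s/3$,
$$\Big|\sum_uw_u\Big|\ge\Lambda s\Big(\frac23-\frac4{100}-\frac1{50}\Big)\ge\frac{\Lambda s}2.$$
Hence $|t_b|\ge\Lambda\sqrt H/2$, and Step 4 gives (10).

*Step 7: conclusion.* Suppose that the true change is detected. For $\Lambda\le1$, (7) gives $N\succeq n$. For $\Lambda>1$, let $\ell$ be the least power of $9$ that is at least $200\Lambda\sqrt n(\log n)/x_n$. Then $\ell\ge\log n$ and
$$n\Lambda^{2/3}\ell^{-2}\succeq x_n^2\Lambda^{-4/3}.$$
Moreover, $N\succeq\min\{n,n\Lambda^{2/3}\ell^{-2}\}$. This follows from Step 6 if $\ell\le G^{1/3}$, because $L^2=K^2\ell^3$, and from (11) otherwise.

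The term $n\Lambda^{-2}$ is covered by (7) for $\Lambda\le n^{1/3}$, and by (11) for larger $\Lambda$. Thus $N\succeq\Psi_n(\lambda,x_n)$. The number of false changes is $N-2$, and $\Psi_n\ge\sqrt n$, so (ii) follows. ∎

**Proof of Lemma 3.2.**

With high probability, no $|\xi_i|$ exceeds $n^{1/r}$. Truncation at this level changes the mean by $O(n^{1/r-1})$, which contributes $O(\|\delta\|)$ to $\langle\xi,A\delta\rangle$. We may therefore assume that the $\xi_i$ are centred, with bounded variance and third absolute moment $m_3\le Cn^{3/r-1}$.

In each of the $p$ components, take the orthonormal Haar basis obtained by repeatedly splitting $[1,g]$ into nearly equal halves. It has $O(\log n)$ levels. A nonconstant basis vector $\psi$ with support length $h_\psi$ has mean zero and $\|\psi\|_1\le\sqrt{h_\psi}$. Hence
$$\sum_\psi h_\psi\le Cn\log n,\qquad\sum_\psi h_\psi^{-1/2}|\langle\psi,\delta\rangle|\le C_1(\log n)\mathrm{TV}(\delta).$$

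Put $\Xi_\psi=\langle\xi,A\psi\rangle$ and $x_\psi=\mu/(2C_1\sqrt{h_\psi}\log n)$. Then
$$\sum_\psi|\Xi_\psi\langle\psi,\delta\rangle|\le\mu\mathrm{TV}(\delta)+\Big(\sum_\psi(|\Xi_\psi|-2x_\psi)_+^2\Big)^{1/2}\|\delta\|.$$

The function $w\mapsto(|w|-x)_+^3/x$ lies between $(|w|-2x)_+^2$ and $w^4/x^2$. Its second derivative is $(6/x)$-Lipschitz. By (A1) and (A2), $\sum_i|(A\psi)_i|^3\le C\sqrt{h_\psi/n}$. Replacing the $\xi_i$ one at a time by Gaussian variables of the same variance, as in Lindeberg's method, gives
$$\mathbb E(|\Xi_\psi|-2x_\psi)_+^2\le\frac C{x_\psi^2}+\frac{Cm_3\sqrt{h_\psi/n}}{x_\psi}\le Ch_\psi(\log n)^2\Big(\frac1{\mu^2}+\frac{n^{3/r-3/2}}\mu\Big).$$
The sum over $\psi$ is $O(\Delta^2/\log n)$. The coefficients of the $p$ constant basis vectors have bounded variance, while $\Delta\ge\log^2n$. Markov's inequality completes the proof. ∎

**Proof of Lemma 3.3.**

We may assume that $\kappa\le1$ and $g\ge2$. Put $B=\lceil n^{\kappa/40}\rceil$, and fix an integer $\nu>40(5p+1)/\kappa$. Constants may now depend on $\kappa$ and $\nu$. Let $\delta'=\widehat\theta-\theta^*$, and let $U^*$ be the dual sequence of $\theta^*$. Note that $U^*$ depends only on $\xi$.

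*Step 1: a tree of intervals.* Consider the tree of $B$-adic intervals meeting $[1,g-1]$, restricted to this set, with singletons as leaves. Its depth is bounded. In this proof, an internal node is written $I=(a,a+BL]$, and its children have length $L$. Call $I$ *light* if
$$BL\le nB^{-30}\qquad\text{and}\qquad\sum_{j\in I}\|(A^\top A\delta')_j\|^2\le B^{-9}.$$
At most $CB^{30}(1+\|\delta'\|^2)$ internal nodes are not light.

We shall prove that, with high probability, every light node has at most $4p\nu$ children meeting $\widehat{\mathcal B}_{\lambda_n}$. Group the changes by their lowest ancestor that is not light, if there is one. Since the depth is bounded, this gives $|\widehat{\mathcal B}_{\lambda_n}|\le CB^{31}(1+\|\delta'\|^2)$, which proves the lemma.

*Step 2: many changes imply many near ties.* For $j\in I$, let $S_j=\sum_{a<k\le j}(A^\top(\tau\eta))_k$, where $\tau\eta=(\tau_i\eta_i)_i$. If $I$ is light, then (4) and Cauchy–Schwarz give
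$$U_j=U_a+U^*_j-U^*_a-S_j+O(B^{-4}\sqrt L).$$

For each of the $2p$ signed coordinate vectors $e$ of $\mathbb R^p$, define
$$\varphi_e(x)=\max\Big\{\frac{\langle w,x\rangle-\Lambda}{\langle w,e\rangle}:\ \|w\|_q=1,\ \langle w,e\rangle\ge1/p\Big\}.$$
This function is $p^{3/2}$-Lipschitz, and $\varphi_e(x+te)=\varphi_e(x)+t$. By (4), $\varphi_e(U_j)\le0$ for all $j$. At every estimated change, equality holds for some $e$.

Suppose that more than $4p\nu$ children of a light node contain changes. Discard the first child, and sort the others by $e$ and by the parity of their position. We find children $I_1<\dots<I_\nu$ with a common $e$, each immediately preceded by a child $I_k^-$ that is not in the list. Round $U_a$ to a point $o$ of $n^{-4}\mathbb Z^p\cap[-n,n]^p$, and put
$$F_k(\eta)=L^{-1/2}\max_{j\in I_k}\varphi_e(o+U_j^*-U_a^*-S_j),\qquad k=1,\dots,\nu.$$
Then $\|F(\eta)\|_\infty\le C_2B^{-4}$ for a constant $C_2$.

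There are $O(n^{5p+1}B^\nu)$ choices of $(I,I_1,\dots,I_\nu,e,o)$. By the choice of $\nu$, it suffices to show that each fixed choice with $BL\le nB^{-30}$ satisfies
$$\mathbb P\big(\|F(\eta)\|_\infty\le C_2B^{-4}\big)\le CB^{-2\nu}.$$

*Step 3: shifting $F$ by changing a few signs.* Fix $y\in[0,1]^\nu$ and put $y_0=0$. Let $v\in\mathbb R^{gp}$ equal $-(y_k-y_{k-1})L^{-1/2}e$ on $I_k^-$, and zero elsewhere. For $j\in I_k$, its sum over $(a,j]$ is $-y_k\sqrt L\,e$.

The vector $t^0=A(A^\top A)^{-1}v$ satisfies $A^\top t^0=v$ and $\|t^0\|\le C$. Obtain $t$ from $t^0$ by setting to zero the entries larger than $B^{-10}$ in absolute value. Then $\|t-t^0\|_1\le CB^{10}$. By (A1), the sums of $A^\top t$ and of $v$ over $(a,j]$ differ by at most
$$CB^{11}L/\sqrt n\le CB^{-4}\sqrt L\qquad(j\in I).$$

Independently for each $i$, replace $\eta_i$ by $\operatorname{sgn}t_i$ with probability $|t_i|/\bar\tau$. Call the result $\eta^y$. The variables $R_i=\tau_i(\eta_i^y-\eta_i)-t_i$ are independent, centred and bounded, with variance at most $CB^{-10}$.

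By (A1) and (A2), each component of the sum of $A^\top R$ over $(a,j]$ has variance at most $CB^{-9}L$, and its independent summands are bounded by $CB^{-14}\sqrt L$. By Bernstein's inequality, all these components are at most $B^{-4}\sqrt L$ in absolute value, except with probability $Cne^{-cB}$. Outside this event,
$$\|F(\eta^y)-F(\eta)-y\|_\infty\le CB^{-4}.$$

The law of $(\xi,\tau,\eta^y)$ has density $\prod_i(1+\eta_it_i/\bar\tau)$ with respect to that of $(\xi,\tau,\eta)$. The second moment of this density is at most $\exp(\|t\|^2/\bar\tau^2)\le C$. By Cauchy–Schwarz,
$$\mathbb P\big(\|F(\eta)\|_\infty\le C_2B^{-4}\big)\le C\,\mathbb P\big(\|F(\eta)-y\|_\infty\le CB^{-4}\big)^{1/2}+Cne^{-cB}.$$
By Fubini's theorem, the integral over $y\in[0,1]^\nu$ of the probability on the right is at most $CB^{-4\nu}$. Integrating and applying Jensen's inequality gives the required bound. ∎

**Proof of Theorem 3.4.**

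For $\Lambda\le1$, the bound follows from $g\le n$. Assume that $\Lambda>1$, and put
$$V=n\Lambda^{-3}+n^{3/r-1/2}\Lambda^{-2}+\Lambda.$$
Let $\delta=\widehat\theta-\theta^0$. Since $|\mathcal B^0|$ is bounded, (4) gives
$$\|A\delta\|^2=\langle\varepsilon,A\delta\rangle-\langle U,D\delta\rangle\le\langle\varepsilon,A\delta\rangle-\Lambda\mathrm{TV}(\delta)+C\Lambda\|\delta\|.$$
By Lemma 3.2 with $\mu=\Lambda/2$, with high probability,
$$\|\delta\|^2+\Lambda\mathrm{TV}(\delta)\le C(\log n)^4\Lambda V.\tag{12}$$

The $\xi_i$ of the Bernoulli decomposition are centred and have a finite moment of order $r$. So (12) also holds for $\theta^*-\theta^0$. Thus $\delta'=\widehat\theta-\theta^*$ satisfies $\mathrm{TV}(\delta')\le C(\log n)^4V$.

Since $\langle U-U^*,D\delta'\rangle\ge0$, we have $m_0\|\delta'\|^2\le\langle\tau\eta,A\delta'\rangle$. Apply Lemma 3.2 to the bounded variables $\tau_i\eta_i$, with moment order $3$ and $\mu=(n/V)^{1/3}$. With high probability,
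$$\|\delta'\|^2\le C(\log n)^4(nV^2)^{1/3}\le C(\log n)^4\big(n\Lambda^{-2}+n^{2/r}\Lambda^{-4/3}+n^{1/3}\Lambda^{2/3}\big).$$
Lemma 3.3 with $\kappa/2$, together with $g\le n$, completes the proof. ∎

**Proof of Corollary 3.5.**

The geometric mean of the first and third terms of $\Psi_n$, with weights $1/4$ and $3/4$, is $n^{1/2}$. That of the second and third terms, with weights $1/3$ and $2/3$, is $n^{2/9}x^{2/3}$. Hence, for $x\le\sqrt n$,
$$\Psi_n(\lambda,x)\ge\max\{n^{1/2},n^{2/9}x^{2/3}\}.$$
This is attained within a factor $3$ at $\lambda=\max\{n^{-1/4},xn^{-2/3}\}$.

Part (i) is Theorem 3.4 with $r=2$. In (ii) we have $x_n=n^{1/r+o(1)}$, so Theorem 3.1 gives the lower bound. The upper bound is (i) if $r=2$. If $r>2$, apply Theorem 3.4 with a moment order slightly below $\min(r,3)$.

For sufficiency in (iii), take $\lambda_n=n^{-1/4}$ and a moment order slightly below $12/5$. For necessity, suppose that $\mathbb E|\varepsilon_1|^r=\infty$, and choose $r<r'<r''<12/5$. There are arbitrarily large $x$ with $\mathbb P(|\varepsilon_1|\ge x)\ge x^{-r'}$. For $n=\lceil x^{r''}\rceil$, this gives $x_n\ge n^{1/r''}/2$. Along this subsequence, Theorem 3.1 gives at least $n^{\alpha(r'')-o(1)}$ false changes for all $\lambda\le1/4$, and $\alpha(r'')>1/2$. ∎
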